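# Entropy Theorem for Convex Penalized Linear Models with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

An oracle inequality for a training/validation split needs a bound on the entropy of the class of fitted models. The note *Training/Validation Split Theorem* (2016) and Feng and Simon [1] obtain one by requiring the fit to be Lipschitz in the $J$ penalty parameters. This can fail in very simple cases. With one training point, squared loss and the penalty $\lambda_1|\beta_1|+\lambda_2|\beta_2|$, a nonzero fit jumps between coordinates as $\lambda_1/\lambda_2$ varies.

We show that for linear predictors, a density for the covariates can replace all smoothness and curvature conditions on the training criterion. The result covers arbitrary convex losses and nonnegative convex penalties vanishing at zero, with no model for the responses. The fits may be discontinuous, non-unique, slightly inexact or arbitrarily close to interpolation.

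Let $(x_i,y_i)$ be i.i.d. with $x_i\in\mathbb R^p$. Split them into sets $T$ and $V$, with $n=n_T+n_V\ge J$. The training criterion is

$$L_T(\beta|\lambda)=\sum_{i\in T}\ell(y_i,x_i^\top\beta)+\sum_{j=1}^J\lambda_jP_j(\beta),\qquad \lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^J,$$

where $\lambda_{min}>0$. Write $L^*(\lambda)=\inf_\beta L_T(\beta|\lambda)$ and $\Delta=\lambda_{max}/\lambda_{min}$. Fix a bound $M>0$ on the fitted values and a probability $\alpha\in(0,1)$. We use two conditions.

**(C)** Each $\ell(y,\cdot)$ is convex and continuous on $[-M,M]$, has minimum zero there, and is $+\infty$ elsewhere. Each $P_j:\mathbb R^p\to[0,\infty]$ is nonrandom, convex and lower semicontinuous, with $P_j(0)=0$. Almost surely $L^*(\lambda)>0$.

Any finite convex loss can be restricted to $[-M,M]$ and shifted in this way. This keeps every minimizer whose fitted values lie in that interval. For squared loss it keeps all minimizers once $M^2\ge4\sum_Ty_i^2$. The requirement $L^*>0$ only excludes perfect fits at vanishing penalty. It holds if some $P_j$ is a norm and $\beta=0$ is not a perfect fit.

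**(D)** We have $E\|x\|^2\le1$, and $\theta\in(0,1]$ satisfies $d_{TV}(x,\,x+\theta G)\le\alpha/n$, where $G\sim N(0,I_p)$ is independent of $x$.

Condition (C) is invariant under linear changes of coordinates, so (D) may be checked after whitening and rescaling. Every density with finite second moments satisfies it for some $\theta$. For every centered log-concave density, with any covariance, one can take $\theta=c\alpha/(np^2)$. The Appendix gives other examples.

The fitted class contains all approximate minimizers for all penalty parameters:

$$\mathcal B_\eta(T)=\{\beta:\ L_T(\beta|\lambda)\le(1+\eta)L^*(\lambda)\text{ for some }\lambda\in\Lambda\}.$$

Under (C) and (D), and for polynomially small $\eta$, we prove that with high probability the directions of the fits of norm at least $r$ have $\delta$-entropy

$$O\left(J\log\frac{nM(1+\log\Delta)}{r\theta\alpha\delta}\right).$$

The dimension enters only through $\log(1/\theta)$. The range of the penalty parameters enters only through a double logarithm.

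Feng and Simon verify their Lipschitz condition for parametric models using uniqueness and a lower bound on a Hessian. Lecué and Mitchell [2] also treat continuous parameter sets through entropy. Bounds for tuning across problem instances [3, 4] allow nonsmooth criteria, but they need semialgebraic structure and grow polynomially with the number of coefficients. The lasso path can have $(3^p+1)/2$ segments [5]. The closest positive results we know are the smoothed analyses of Li and Singer [6] and Sharma [7], which count segments of the one-parameter lasso path under Gaussian perturbations. For general convex losses and penalties there are no segments to count.

The argument proceeds in five parts.

1. Theorem 1 bounds the entropy of a Pareto set with one arbitrary objective and one random linear objective.
2. Theorem 2 places every fit in such a set and deduces the entropy bound.
3. Theorem 3 gives oracle inequalities for classification and regression. For fixed $J$, polynomially many convex programs attain the regression bound.
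4. We examine what survives without a density.
5. We extend Theorem 2 to nonconvex criteria, under further restrictions.

Throughout, $C$ and $c$ are universal constants that may change from line to line. Lower semicontinuity lets us select minimizers measurably, and probabilities are taken in the completed measure.

## 1 Theorem 1

Let $Q:\mathbb R^p\to(-\infty,\infty]$ be lower semicontinuous. A vector $\beta$ with $Q(\beta)<\infty$ is **$(\omega,\rho)$-efficient at $x$** if every $\beta'$ with $Q(\beta')\le Q(\beta)$ satisfies

$$x^\top(\beta'-\beta)\le\omega\qquad\text{or}\qquad x^\top(\beta'-\beta)\ge\rho\|\beta'\|.$$

If the first alternative always holds, we call $\beta$ **$\omega$-efficient**. The second alternative is needed only in Section 5. Let $\mathrm{Pack}(\delta,U)$ be the largest size of a subset of $U$ with pairwise distances at least $\delta$.

**Theorem 1.** Let $x\sim N(\mu,\theta^2I_p)$ with $\|\mu\|\le B$ and $0<\theta\le1$. Let $0<r\le M$, $\delta\in(0,1]$ and $\rho>0$, and let $N\ge1$ be an integer. Set

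$$\kappa=\rho\wedge\frac{\theta^2}{B+M/r+1},\qquad \omega=\frac{r\kappa\delta^2}{512\log(2N)}.$$

Let $U(x)$ be the set of directions $\beta/\|\beta\|$ of $(\omega,\rho)$-efficient vectors with $\|\beta\|\ge r$ and $|x^\top\beta|\le M$. Then

$$E\left[\mathrm{Pack}(\delta,U(x))\wedge N\right]\le\frac{30M}{\omega}.$$

This is a continuous counterpart of the bounds of Beier, Röglin and Vöcking [8] on the number of Pareto optima of integer programs. Using a small random perturbation to isolate an optimizer goes back to the isolation lemma [9]. Those arguments rely on a discrete feasible set. Here we estimate one rare Gaussian event in two ways.

### Proof

Put

$$a=\frac{\sqrt{8\log(2N)}}{\delta}\ge2,\qquad t=\frac{\kappa}{4a},\qquad h=\frac{2\omega}{r}=\frac{t}{8a}.$$

**1. Restrict to a slab.** Fix $m\in[-M,M]$ and $R\ge r$, and define

$$F(x,\beta)=\frac{x^\top\beta-m}{\|\beta\|}.$$

Let $U_m(x)$ contain the directions of efficient vectors with $r\le\|\beta\|\le R$ and $|x^\top\beta-m|\le\omega$. Such a vector has $|F(x,\beta)|\le h$. Moreover, every $\beta'$ with $\|\beta'\|\ge r$ and $Q(\beta')\le Q(\beta)$ satisfies

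$$F(x,\beta')\le h\qquad\text{or}\qquad F(x,\beta')\ge4ta-h.\tag{1}$$

Draw $G\sim N(0,I_p)$ independently of $x$, and consider the event

$$\mathcal E=\{G^\top\nu\in[a,2a]\text{ for some }\nu\in U_m(x)\}.$$

**2. Bound $\Pr(\mathcal E)$ from below.** Given $x$, choose $\delta$-separated points $\nu_1,\dots,\nu_k\in U_m(x)$, where $k=\mathrm{Pack}(\delta,U_m(x))\wedge N$. Let $A_j=\{G^\top\nu_j\in[a,2a]\}$, and let $\bar\Phi$ be the standard normal tail. By Lemma 3 in the Appendix,

$$\Pr(A_j\mid x)\ge(1-e^{-3a^2/2})\bar\Phi(a)\ge\tfrac34\bar\Phi(a).$$

For $j\ne l$, the event $A_j\cap A_l$ forces $G^\top(\nu_j+\nu_l)\ge2a$, and $\|\nu_j+\nu_l\|^2\le4-\delta^2$. The same lemma gives

$$\Pr(A_j\cap A_l\mid x)\le e^{-a^2\delta^2/8}\bar\Phi(a)=\frac{\bar\Phi(a)}{2N}.$$

Bonferroni's inequality now yields

$$\Pr(\mathcal E)\ge\tfrac12\bar\Phi(a)\,E\left[\mathrm{Pack}(\delta,U_m(x))\wedge N\right].\tag{2}$$

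**3. Bound $\Pr(\mathcal E)$ from above.** Put $W=x+tG$. Let $\beta_W$ minimize $Q$ over the compact set

$$\{\beta:\ r\le\|\beta\|\le R,\ \ ta-h\le F(W,\beta)\le2ta+h\},$$

whenever this set is nonempty. Its direction $\nu_W$ is a function of $W$ alone.

On $\mathcal E$, the efficient vector $\beta$ that witnesses the event lies in this set. Hence $Q(\beta_W)\le Q(\beta)$, and (1) applies to $\beta_W$. Since $tG^\top\nu_W=F(W,\beta_W)-F(x,\beta_W)$, either alternative in (1) gives

$$|G^\top\nu_W|\ge a-\frac{2h}{t}=a-\frac1{4a}.$$

Conditionally on $W$, the variable $G^\top\nu_W$ is normal, with variance at most one and mean $t(W-\mu)^\top\nu_W/(\theta^2+t^2)$. The constraints on $\beta_W$ give $|W^\top\nu_W|\le1+M/r$. The mean therefore has absolute value at most $t/\kappa=1/(4a)$. By Lemma 3,

$$\Pr(\mathcal E)\le2\bar\Phi\left(a-\frac1{2a}\right)\le2e^{3/4}\bar\Phi(a)\le5\bar\Phi(a).\tag{3}$$

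**4. Sum over slabs.** By (2) and (3), $E[\mathrm{Pack}(\delta,U_m(x))\wedge N]\le10$. Let $R\to\infty$ by monotone convergence. Finally, sum over the at most $3M/\omega$ points $m\in\omega\mathbb Z\cap[-M,M]$. ∎

## 2 Theorem 2

For $0<r\le M$ and $\delta\in(0,1]$, define

$$Z=\frac{100\,nM(1+\log\Delta)}{r\,\theta\,\alpha\,\delta}.$$

**Theorem 2.** Assume (C) and (D), and let $\eta=Z^{-4}$. With probability at least $1-3\alpha$, the set

$$\{\beta/\|\beta\|:\ \beta\in\mathcal B_\eta(T),\ \|\beta\|\ge r\}$$

has a $\delta$-cover consisting of at most $Z^{11J}$ unit vectors.

Discretizing the norm as well, the fits of norm at most $R$ are covered to accuracy $r+2R\delta$ by $1+2Z^{11J}/\delta$ points.

### Proof

**1. Every fit is efficient at one training point.** For $\eta\in(0,1]$, let $\Lambda_0\subset\Lambda$ be the grid whose coordinates have the form $\lambda_{min}(1+\eta)^k$. Its size is at most $(1+2\eta^{-1}\log\Delta)^J$. If $\lambda$ is rounded down to $\lambda^0\in\Lambda_0$, then

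$$L_T(\cdot|\lambda^0)\le L_T(\cdot|\lambda)\le(1+\eta)L_T(\cdot|\lambda^0).\tag{4}$$

Consequently, each $\beta\in\mathcal B_\eta(T)$ satisfies

$$L_T(\beta|\lambda)\le(1+3\eta)L^*(\lambda)\quad\text{for some }\lambda\in\Lambda_0.\tag{5}$$

Let $Q_{i,\lambda}$ be the criterion $L_T(\cdot|\lambda)$ with the $i$th loss term deleted. It does not depend on $(x_i,y_i)$.

**Lemma 1.** Assume (C). Suppose that each $\ell(y_i,\cdot)$, $i\in T$, has a zero in $[-Y,Y]$, which always holds with $Y=M$. Then for every $\beta\in\mathcal B_\eta(T)$ there are $\lambda\in\Lambda_0$, $i\in T$ and $s\in\{-1,1\}$ such that

- $\beta$ is $3\eta nY$-efficient at $sx_i$ for $Q_{i,\lambda}$;
- $sx_i^\top\beta\le Y+3\eta nY$.

*Proof.* Take $\lambda$ from (5). At the zero vector the penalty is finite, and the loss is continuous in the vector of fitted values. Fenchel duality [10, Theorem 3.3.5] therefore provides $u\in\mathbb R^{T}$ with $L^*(\lambda)=c_0+\sum_{l\in T}c_l$, where

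$$c_0=\inf_{\beta'}\Big\{\sum_j\lambda_jP_j(\beta')-\sum_lu_lx_l^\top\beta'\Big\},\qquad c_l=\min_z\{\ell(y_l,z)+u_lz\}.$$

We have $c_0\le0$ and $c_l\le|u_l|Y$. Choose $i$ to maximize $|u_i|$. Then

$$0<L^*(\lambda)\le nY|u_i|.\tag{6}$$

Let $s=\mathrm{sign}(u_i)$ and $Q=Q_{i,\lambda}$. By the definitions of $c_0$ and $c_l$, every $\beta'$ satisfies

$$Q(\beta')-u_ix_i^\top\beta'\ge L^*(\lambda)-c_i.\tag{7}$$

On the other hand, (5) gives

$$Q(\beta)-u_ix_i^\top\beta\le(1+3\eta)L^*(\lambda)-\left[\ell(y_i,x_i^\top\beta)+u_ix_i^\top\beta\right].\tag{8}$$

The bracket is at least $c_i$. So $Q(\beta')\le Q(\beta)$ implies $u_ix_i^\top(\beta'-\beta)\le3\eta L^*(\lambda)$. Dividing by $|u_i|$ and using (6) proves the first claim.

For the second claim, take $\beta'=\beta$ in (7). This bounds the bracket in (8) by $c_i+3\eta L^*(\lambda)$. Now use $\ell\ge0$, $c_i\le|u_i|Y$ and (6). ∎

The dual weight $|u_i|$ cancels in this argument. This is why fits close to interpolation cause no difficulty.

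**2. Count the efficient directions.**

**Lemma 2.** Assume (D). Attach to each $i\in T$ at most $Z^{5J}$ lower semicontinuous functions $Q$, determined by the other training points. Consider all $\beta$ with $\|\beta\|\ge r$ such that, for some $i$,

- $|x_i^\top\beta|\le M$;
- $\beta$ is $\big(M/(2Z^3),\,r/M\big)$-efficient at $x_i$ or $-x_i$ for a function attached to $i$.

With probability at least $1-3\alpha$, their directions have a $\delta$-cover of at most $Z^{11J}$ unit vectors.

*Proof.* In Theorem 1 take $B=\sqrt{n/\alpha}$, $\rho=r/M$ and $N=\lceil Z^{5J+5}\rceil$. Then $\kappa\ge r\alpha\theta^2/(3nM)$ and $\log(2N)\le11nZ$. Hence

$$\omega\ge\frac{r^2\theta^2\delta^2\alpha}{16896\,n^2MZ}\ge\frac{M}{2Z^3}.$$

Fix $i$ and condition on the other training points. Let $H_i$ be the set of $x\in\mathbb R^p$ for which the numbers $\mathrm{Pack}(\delta,U(\pm x))$, summed over both signs and all attached functions, total at least $N$. For $\|\mu\|\le B$, Theorem 1 and Markov's inequality give

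$$\Pr(\mu+\theta G\in H_i)\le\frac{2Z^{5J}\cdot60Z^3}{N}\le\frac\alpha n.$$

Since $H_i$ does not depend on $x_i$, condition (D) gives

$$\Pr(x_i\in H_i)\le d_{TV}(x_i,x_i+\theta G)+\Pr(\|x_i\|>B)+\frac\alpha n\le\frac{3\alpha}n.$$

The total variation error is paid only once for each training point, however many functions are attached to it. After a union bound over $i$, the packing number of all the directions is at most $nN\le Z^{11J}$. A maximal packing is a cover. ∎

**3. Combine the lemmas.** With $\eta=Z^{-4}$ we have $|\Lambda_0|\le Z^{5J}$ and $3\eta nM\le M/(2Z^3)$. Every fit has $|x_i^\top\beta|\le M$ on $T$. Apply Lemma 1 with $Y=M$, and then Lemma 2 to the functions $Q_{i,\lambda}$. ∎

## 3 Theorem 3

Write $g_\beta(x)=x^\top\beta$ and $\|f\|_V^2=n_V^{-1}\sum_{i\in V}f(x_i)^2$.

**Theorem 3.** Assume (C) and (D), and let $\eta=Z^{-4}$ with $r$ and $\delta$ chosen as below.

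**(a) Classification.** Let $y\in\{-1,1\}$ and $\mathrm{err}(\beta)=\Pr(yx^\top\beta\le0)$. Let $\mathrm{err}_V(\beta)$ be the corresponding validation frequency. Fix any $r\in(0,M]$ and take $\delta=\theta\alpha/n^2$. With probability at least $1-4\alpha$, all $\beta\in\mathcal B_\eta(T)$ with $\|\beta\|\ge r$ satisfy

$$\left|\sqrt{\mathrm{err}_V(\beta)}-\sqrt{\mathrm{err}(\beta)}\right|\le C\sqrt{\frac{J\log Z}{n_V}}.$$

In particular, suppose $\hat\beta$ minimizes $\mathrm{err}_V$ over any collection of these fits, and $\mathrm{err}^*$ is the infimum of $\mathrm{err}$ over that collection. Then

$$\mathrm{err}(\hat\beta)\le\mathrm{err}^*+C\sqrt{\frac{\mathrm{err}^*J\log Z}{n_V}}+C\frac{J\log Z}{n_V}.$$

**(b) Regression.** Let $y=g^*(x)+\epsilon$, where $E[e^{z\epsilon}\mid x]\le e^{\sigma^2z^2/2}$ for all $z$. The function $g^*$ need not be linear. Suppose $0<\sigma\le M$ and $Eg^*(x)^2\le M^2$, and take

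$$r=\frac{\sigma\alpha}{n^2},\qquad\delta=\frac{\sigma\theta\alpha}{4n^3M}.$$

Let $\tilde\beta$ be any vector determined by $T$ and the validation covariates, such as the oracle fit. With probability at least $1-9\alpha$, every $\hat\beta\in\mathcal B_\eta(T)$ with

$$\|y-g_{\hat\beta}\|_V^2\le\|y-g_{\tilde\beta}\|_V^2+\sigma^2/n\tag{9}$$

satisfies

$$\|g_{\hat\beta}-g^*\|_V\le\|g_{\tilde\beta}-g^*\|_V+C\sigma\sqrt{\frac{J\log Z}{n_V}}.$$

Part (a) applies to linear support vector machines and logistic regression with any penalties allowed by (C). The validation loss there is discontinuous, and the proof uses the entropy bound at a polynomially small scale.

### Proof

Condition on a training set for which Theorem 2 supplies a cover $\nu_1,\dots,\nu_N$, with $1\le N\le Z^{11J}$. Put $B=\sqrt{n/\alpha}$ and $D=J\log Z$.

**1. Classification.** Let $S_k=\{x:|x^\top\nu_k|\le\delta\|x\|\}$. Outside $S_k$, every direction within $\delta$ of $\nu_k$ predicts the same sign as $\nu_k$. By (D),

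$$\Pr(x\in S_k)\le\Pr(\|x\|>B)+\Pr(|x^\top\nu_k|\le B\delta)\le\frac{2\alpha}n+\frac{B\delta}\theta\le\frac3n.$$

Apply Bernstein's inequality to the $N$ events $S_k$ and the $N$ error events of the $\nu_k$. With probability at least $1-\alpha$, for each of these events the square roots of its probability and its validation frequency differ by at most $C\sqrt{D/n_V}$. The error events of a fit and of its nearest $\nu_k$ differ only inside $S_k$, which proves (a).

**2. Regression: good events.** Write $\hat e=\|g_{\hat\beta}-g^*\|_V$ and $\tilde e=\|g_{\tilde\beta}-g^*\|_V$. With probability at least $1-\alpha$,

$$\|\epsilon\|_V\le C\sigma\big(1+\sqrt{D/n_V}\big).$$

If $n_V<\log_2(N/\alpha)$, the claim already follows from $\hat e\le\tilde e+2\|\epsilon\|_V+\sigma/\sqrt n$. So assume $N2^{-n_V}\le\alpha$.

For a unit vector $\nu$, the event $|(x+\theta G)^\top\nu|\le\theta/2$ has probability less than $1/2$. By (D), a union bound and Markov's inequality, the following hold outside an event of probability $4\alpha$:

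$$\min_k\|g_{\nu_k}\|_V\ge\frac{\theta}{2\sqrt n},\qquad\max_{i\in V}\|x_i\|\le B,\qquad\|g^*\|_V\le BM.$$

Let $S$ be the largest $\|\cdot\|_V$-norm of the projection of $\epsilon$ onto one of the spaces $\mathrm{span}(g_{\nu_k},g_{\tilde\beta})$. These spaces have dimension at most two and are fixed given $T$ and the validation covariates. Hence $S\le C\sigma\sqrt{D/n_V}$ with probability at least $1-\alpha$.

**3. Regression: approximation.** We claim that $g_{\hat\beta}=f+d$, where $f$ is a multiple of some $g_{\nu_k}$ and $\|d\|_V\le(\hat e+\sigma)/n$.

If $\|\hat\beta\|<r$, take $f=0$. Otherwise take $f=\|\hat\beta\|g_{\nu_k}$ for the nearest $\nu_k$. Since $B\delta\le\theta/(4\sqrt n)$, we have $\|g_{\hat\beta}\|_V\ge\|\hat\beta\|\theta/(4\sqrt n)$. Therefore

$$\|d\|_V\le B\delta\|\hat\beta\|\le\frac{4\sqrt nB\delta}{\theta}(\hat e+BM)\le\frac{\hat e+\sigma}n.$$

**4. Regression: basic inequality.** By (9) and $S\le\|\epsilon\|_V$,

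$$\hat e^2-\tilde e^2\le2\langle\epsilon,g_{\hat\beta}-g_{\tilde\beta}\rangle_V+\frac{\sigma^2}n\le2S(\hat e+\tilde e)+\frac{4\|\epsilon\|_V(\hat e+\sigma)+\sigma^2}n.$$

There is nothing to prove if $\hat e\le\sigma/\sqrt n$. Otherwise divide by $\hat e+\tilde e$ to obtain $\hat e-\tilde e\le2S+(8\|\epsilon\|_V+\sigma)/\sqrt n$. ∎

### Computing the selected model

The validation loss is generally nonconvex in $\lambda$, and a grid can miss fits. Because Theorem 2 covers approximate minimizers, we can use the value-function relaxation from bilevel optimization [11]. For each $\lambda\in\Lambda_0$, compute $L^*(\lambda)$ and solve the convex program

$$\min_\beta\ \|y-g_\beta\|_V^2\quad\text{subject to}\quad L_T(\beta|\lambda)\le(1+\eta)L^*(\lambda)$$

to accuracy $\sigma^2/n$. Keep the best solution.

By (4), the union of the feasible sets contains every exact fit for every $\lambda\in\Lambda$. It is also contained in $\mathcal B_\eta(T)$. So Theorem 3(b) applies against the oracle over the whole continuum. The procedure uses at most $2Z^{5J}$ convex programs, which is polynomial in $Z$ for fixed $J$.

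## 4 Understanding the role of the density

Some condition on the covariates is necessary. Let $x$ be uniform on $p\ge100n^2$ coordinate vectors, and let $y$ be an independent random sign. Use squared loss, $M\ge1$, $P(\beta)=\|\beta\|_\infty$ and $\lambda=n_T$. With probability at least $0.99$ all covariates are distinct. The minimizers then take arbitrary values in $[-1/2,1/2]$ on coordinates absent from $T$. Validation among these minimizers selects a fit with error $1/2$, while the oracle has error zero.

Independent coordinates are not enough for Theorem 2 either. Let $x$ be uniform on $\{-1,1\}^p$. Use the hinge loss, $M\ge1$, $\lambda=1$ and

$$P(\beta)=\sum_j\max_{k\in\mathbb Z}\left(k\beta_j-bk^2/2\right),\qquad b=\frac1{2np}.$$

The vector $w=\sum_Ty_ix_i$ has integer entries, and the criterion is at least $n_T-w^\top\beta+P(\beta)$. This lower bound is minimized on the cube $\|\beta-bw\|_\infty\le b/2$. On that cube $\|\beta\|_1\le1$, so the bound is an equality. The minimizers thus have entropy of order $p$ at a polynomially small scale.

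Independent coordinates do give a coarser bound. Let $\mathsf w(K)=E\sup_{\beta\in K}G^\top\beta$ be the Gaussian width.

**Theorem 4.** Assume (C), with $\ell(y,y)=0$ and $|y|\le Y\le M$. Suppose the coordinates of $x$ are independent, centered and bounded by one, and each has first absolute moment at least $\zeta>0$. Let $\eta=1/(6n)$ and $R>0$. With probability at least $1-\alpha$,

$$\mathsf w\big(\{\beta\in\mathcal B_\eta(T):\|\beta\|\le R\}\big)\le\frac{C\sqrt{\log(2p)}}{\zeta}\left(Y+R\sqrt{D_0}\right),$$

where $D_0=J\log\big(n(1+\log\Delta)\big)+\log(1/\alpha)$.

For comparison, the whole ball of radius $R$ has width of order $R\sqrt p$.

### Proof

Fix $(i,\lambda,s)$ and condition on the other training points. For each nonempty set $K_v=\{\beta:Q_{i,\lambda}(\beta)\le v,\ \|\beta\|\le R\}$, put $h_v(x)=\sup_{K_v}sx^\top\beta$. This function is convex and $R$-Lipschitz, so Talagrand's inequality [12] gives

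$$\Pr(h_v\le Eh_v-z)\le Ce^{-cz^2/R^2}.$$

Take $z=CR\sqrt{D_0}$, and let $K$ be the union of those $K_v$ with $Eh_v\le2Y+z$. By monotone convergence, $E\sup_Ksx^\top\beta\le2Y+z$. For the remaining values of $v$, the events $\{h_v(x_i)\le2Y\}$ are nested. Their union therefore has probability at most $\alpha/(2n|\Lambda_0|)$.

By Lemma 1, every fit $\beta$ in the ball has $h_v(x_i)\le2Y$ at $v=Q_{i,\lambda}(\beta)$ for some triple. With probability at least $1-\alpha$, all these fits thus lie in the union of the at most $2n|\Lambda_0|$ sets $K$.

It remains to compare widths. If $X$ is plus or minus a coordinate of $x$, then $E(X-u)_+\ge(\zeta/2-u)_+$ for $u\ge0$. Hence $X$ dominates $\zeta/2$ times a random sign in convex order. For a vector $\xi$ of independent signs, the contraction principle now gives

$$\mathsf w(K)\le E\|G\|_\infty\,E\sup_K\xi^\top\beta\le C\zeta^{-1}\sqrt{\log(2p)}\,(2Y+z).$$

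By Gaussian concentration, passing to the union adds at most $CR\sqrt{D_0}$. ∎

## 5 Extended Theorem 2

Theorem 1 makes no use of convexity, which allows two extensions. Both concern global minimization. Fix $R\ge1$ and $\delta\in(0,1]$.

**(a) Nonconvex losses and penalties.** Assume (D). In place of (C), let each $\ell(y,\cdot)\ge0$ be continuous on $\mathbb R$, and let each $P_j\ge0$ be nonrandom and lower semicontinuous. Define $Z$ using $r=1/R$ and $M=R\sqrt{n/\alpha}$, and put $\eta=Z^{-4}$. Consider the vectors $\beta$ such that

- $1/R\le\|\beta\|\le R$;
- $L_T(\beta|\lambda)\le(1+\eta)L^*(\lambda)$ and $L^*(\lambda)\le R$ for some $\lambda\in\Lambda$;
- for some $i\in T$ and some sign $s$,
$$\ell(y_i,x_i^\top\beta+sz)\le\ell(y_i,x_i^\top\beta)-z/R\quad\text{for all }0\le z\le1/R.$$

With probability at least $1-4\alpha$, their directions have a $\delta$-cover of size at most $Z^{11J}$.

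For squared loss, the last condition holds as soon as one residual has size at least $1/R$. Best-subset and rank penalties are allowed.

**(b) Nonlinear models with a random linear term.** Fix the data. Let $F(\beta|\lambda)$ be any real-valued criterion on $\|\beta\|\le R$ and $\lambda\in[0,1]^J$. Suppose it is lower semicontinuous in $\beta$ and $R$-Lipschitz in $\lambda$ for the maximum norm. Draw $\gamma\sim N(0,\theta^2I_p)$, with any $\theta\in(0,1]$, and set $Z_1=2pJR/(\theta\alpha\delta)$.

With probability at least $1-2\alpha$, the minimizers of $F(\beta|\lambda)-\gamma^\top\beta$, taken over all $\lambda$, have a $\delta$-cover of size at most $Z_1^{CJ}$.

Here $\beta$ may be the weight vector of a neural network. The added term is the objective perturbation used in differential privacy [13]. It changes the estimator, but its size enters the entropy only through $\log(1/\theta)$.

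### Proof

**1. Part (a).** Inequalities (4) and (5) still hold. Take the grid point $\lambda$ from (5), for which $L^*(\lambda)\le R$. Let $Q$ equal $Q_{i,\lambda}$ on the ball of radius $R$ and $+\infty$ elsewhere.

Suppose $Q(\beta')\le Q(\beta)$, and put $z=sx_i^\top(\beta'-\beta)$. If $0\le z\le1/R$, then

$$L^*(\lambda)\le L_T(\beta'|\lambda)\le L_T(\beta|\lambda)-z/R\le L^*(\lambda)+3\eta R-z/R,$$

so $z\le3\eta R^2\le M/(2Z^3)$. If $z>1/R$, then $z\ge\|\beta'\|/R^2\ge(r/M)\|\beta'\|$. Thus $\beta$ is efficient in the sense of Lemma 2.

Outside an event of probability $\alpha$, all $\|x_i\|\le\sqrt{n/\alpha}$, so $|x_i^\top\beta|\le M$. Lemma 2 finishes the proof.

**2. Part (b).** Use Theorem 1 with $B=0$, $\rho=1$, $r=\delta$, $M=R\sqrt{p/\alpha}$, resolution $\delta/(2R)$ and $N=\lceil Z_1^{C_1J}\rceil$. The resulting tolerance satisfies $1/\omega\le C_1Z_1^c$, where $c$ does not depend on $C_1\ge1$.

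Cover $[0,1]^J$ to accuracy $\omega/(2R)$ with at most $(1+2R/\omega)^J$ points. Every minimizer is within $\omega$ of optimal at one of these points, say $\lambda^0$. It is therefore $\omega$-efficient at $\gamma$ for $Q=F(\cdot|\lambda^0)$, extended by $+\infty$ outside the ball.

Outside an event of probability $\alpha$, we have $|\gamma^\top\beta|\le M$ on the ball. By Markov's inequality, the total packing number of the efficient directions reaches $N$ with probability at most

$$\frac{30M}{\omega N}\left(1+\frac{2R}\omega\right)^J.$$

This is at most $\alpha$ for a large universal $C_1$. Discretize the norms to accuracy $\delta/2$ and add the origin. ∎

## 6 Appendix

### Lemma 3 (Gaussian tails)

For $0\le z\le z'$,

$$e^{-(z'+1)(z'-z)}\le\bar\Phi(z')/\bar\Phi(z)\le e^{-(z'^2-z^2)/2}.$$

**Proof.** Integrate the standard bounds $u\le-(\log\bar\Phi)'(u)\le u+1$ from $z$ to $z'$. ∎

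### Lemma 4 (Values of $\theta$)

Suppose $E\|x\|^2\le1$ and $x$ has density $f$. Then (D) holds for some $\theta>0$. In addition:

1. If $f$ has bounded variation, with $K=\sum_j\|\partial_jf\|_1$, then $\theta=\alpha/(n(1+K))$ works.
2. If $f$ is log-concave with mean zero and covariance $I_p/p$, then $\theta=c\alpha/(np^2)$ works.

For example, take independent standardized coordinates whose densities have variation at most $K_0$, and divide by $\sqrt p$. Then $K\le K_0p^{3/2}$. An arbitrary vector with added independent $N(0,\tau^2I_p)$ noise has $K\le p/\tau$.

**Proof.** The distance in (D) is at most the average of $d_{TV}(x,x+v)$ over $v=\theta G$. It tends to zero with $\theta$ because translation is continuous in $L_1$. Claim 1 follows from $d_{TV}(x,x+v)\le\sum_j|v_j|\,\|\partial_jf\|_1$.

For claim 2, first scale to identity covariance. Then $f(v)\ge e^{-Cp}\sup f$ for $\|v\|\le1/9$ [14, Theorem 5.14]. If $0<t\le1/2$ and $\|w\|\le t/9$, log-concavity gives

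$$f((1-t)z+w)\ge e^{-Cpt}f(z).$$

So the density of $(1-t)x+w$ is at most $e^{Cpt}f$, and its law is within $Cpt$ of that of $x$. Compare this case with $w=0$ and undo the factor $1-t$. We obtain $d_{TV}(x,x+v)\le Cp\|v\|$. After scaling back, the distance in (D) is at most $Cp^2\theta$. ∎

## 7 Closing thoughts

The results concern models fitted on $T$ and say nothing about refitting on the full sample. The penalties must be fixed in advance, which excludes standardizing by training-sample variances. Condition (D) excludes constant or discrete covariates, and basis expansions of a low-dimensional input, unless a small amount of noise is added to them. The exponents in Theorem 2 have not been optimized, and the algorithm in Section 3 is not meant for practical use as it stands.
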